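# When a Better Laplacian Representation Explores Worse: Generalized Graph Drawing in an Empty Room

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized graph drawing objective uses strictly decreasing coefficients to single out the Laplacian eigenvectors among all their rotations. A main motivation is that options built from the eigenvectors are more exploratory. We analyze this claim in an empty room and find that it reverses as the room grows. Consider a planar room of side about $n$, and keep all eigenvalues below a fixed cutoff $\lambda<1$. An agent that samples the ground-truth options uniformly stays, on average, within polylogarithmic distance of a corner. It needs $n^{3+o(1)}$ decisions to reach the middle of the room, whereas an agent without options needs $\Theta(n^2)$. In dimension $m\ge2$ the exact exponent is $m+1$. The slowdown comes from the choice of basis. If all but finitely many coefficients of the objective are tied, a random minimizer spans the same subspace, and its options reach the middle in $n^{2+o(1)}$ decisions in every such dimension.

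## 1. Introduction

In reinforcement learning (RL), a state representation can determine how an agent explores. The Laplacian representation embeds states with the $d$ smallest eigenvectors of the graph Laplacian (Mahadevan, 2005). Each coordinate defines two options, which climb or descend it (Machado et al., 2017). The graph drawing objective of Wu et al. (2019) recovers this representation only up to a rotation. Wang et al. (2021) remove the rotation by giving the terms of the objective strictly decreasing coefficients.

Wang et al. report that the true eigenvectors give options at many time scales, while rotated ones give short options and slower navigation. Gomez et al. (2024) argue for exact recovery on similar grounds. However, a long option can also undo the progress of many short ones. Machado et al. (2017) observe this effect when options are few, and find that it disappears once enough are added. All of this evidence is experimental.

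We ask how the coefficients of the objective affect the time needed to get from a wall to the middle of an empty room. Let the room have dimension $m$ and side about $n$, and let $d$ be an arbitrarily small fixed fraction of the number of states. We prove that the expected number of decisions is as follows.

| Options | $m=2$ | $m\ge3$ |
|---|---|---|
| None | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Strictly decreasing coefficients (ground truth) | $n^{3+o(1)}$ | $n^{m+1+o(1)}$ |
| Tied coefficients (random minimizer) | $n^{2+o(1)}$ | $\Theta(n^2)$ |

The ground-truth options pull the agent to the corners, even though there are very many of them. Tying the coefficients removes this pull. Any fixed number of leading coefficients may remain strictly decreasing, so the low eigenvectors that Wang et al. find most useful for reward shaping are still recovered exactly.

Sec. 2 gives the background and the model. Sec. 3 states the results with proof sketches, and Sec. 4 examines the assumptions. Sec. 5 reviews related works and Sec. 6 concludes. Full proofs are in the Appendix.

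## 2. Background

### 2.1 Environment

Fix $m\ge2$ and pairwise coprime side lengths $n_1,\dots,n_m\in[n,2n]$. An example is the $n\times(n+1)$ room. The states are the cell centers
$$\mathcal S=\prod_{j=1}^m\{\tfrac12,\tfrac32,\dots,n_j-\tfrac12\}.$$
Each of the $2m$ primitive actions moves to an adjacent cell, or does nothing if a wall is in the way. We write $y_j=\min(x_j,n_j-x_j)$ for the distance from $x$ to the nearer wall in direction $j$. The *middle* of the room is $\mathcal M=\{x: y_j\ge n_j/4\text{ for all }j\}$.

### 2.2 Laplacian Representation in RL

Let $L$ be the combinatorial Laplacian of this grid. Its eigenvectors and eigenvalues are
$$\mathbf e_\xi(x)\propto\prod_j\cos(\xi_jx_j),\qquad \mu(\xi)=\sum_j(2-2\cos\xi_j),\qquad \xi_j\in\frac{\pi}{n_j}\{0,\dots,n_j-1\}.$$
For a cutoff $\lambda\in(0,1)$, let $\Lambda=\{\xi:\mu(\xi)\le\lambda\}$ and $d=|\Lambda|$. Every $\xi\in\Lambda$ has $\xi_j<\pi/3$, and $d\asymp|\mathcal S|$ when $\lambda$ is fixed. These $d$ eigenvalues are distinct (Sec. 4.1). We also write $\mathbf e_1,\dots,\mathbf e_d$ for the unit eigenvectors in increasing order of eigenvalue.

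We use the greedy options and the exploration protocol of Wang et al. (2021, Appendix E.2). The *option of* $f:\mathcal S\to\mathbb R$ repeatedly moves to a neighbor with the largest value of $f$, and terminates when no neighbor is strictly better. Ties are broken by any fixed rule. Given a representation $(\mathbf u_1,\dots,\mathbf u_d)$, each *decision* of the agent is uniform among the $2m$ primitive actions and the $2d$ options of $\pm\mathbf u_i$.

A state counts as visited even if an option only passes through it. Let $T$ be the expected number of decisions until $\mathcal M$ is visited, from the worst starting state. The *diffusion time* is the expected number of decisions needed to travel between two uniformly random states (cf. Machado et al., 2017).

### 2.3 Generalized Graph Drawing

The objective of Wang et al. (2021) is
$$\min_{\mathbf u_1,\dots,\mathbf u_d}\ \sum_{i=1}^dc_i\,\mathbf u_i^\top L\mathbf u_i\qquad\text{s.t.}\quad \mathbf u_i^\top\mathbf u_j=\delta_{ij}.\tag{1}$$
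Suppose $c_1\ge\dots\ge c_d>c_{d+1}=0$. The objective equals $\sum_i(c_i-c_{i+1})\sum_{r\le i}\mathbf u_r^\top L\mathbf u_r$. By the minimum principle of Fan (1949), the $i$-th inner sum is minimal exactly when $\mathbf u_1,\dots,\mathbf u_i$ and $\mathbf e_1,\dots,\mathbf e_i$ have the same span. The minimizers of (1) are therefore the frames with this property at every $i$ where $c_i>c_{i+1}$.

## 3. Method

We first consider strictly decreasing coefficients, for which $\mathbf u_i=\pm\mathbf e_i$. Put
$$\ell=\frac{|\mathcal S|}{d}\log n,\qquad \mathcal I=\{x:y_j\ge n/\ell^3\text{ for all }j\},\qquad t_*=\frac{n^{m+1}}{\ell^{16m}}.$$
The *interior* $\mathcal I$ contains $\mathcal M$ and all but a fraction $O(\ell^{-3})$ of the states. For a fixed cutoff, $\ell\asymp\log n$. In the first theorem the cutoff may depend on $n$.

**Theorem 1.** *Let $c_1>\dots>c_d>0$ and $\ell^{17}\le n$. As $n\to\infty$, the agent using a minimizer of (1) satisfies the following.*

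1. *From any state next to a wall, it visits $\mathcal I$ within $t_*$ decisions with probability $o(1)$.*
2. *From any state, the expected fraction of states visited within $t_*$ decisions is $o(1)$. Hence the diffusion time is at least $(1-o(1))t_*$.*
3. *Its expected distance to the nearest corner at decision times is $O(\ell^{15})$ in long-run average.*

*Proof sketch.* A ground-truth option essentially rounds each $x_j/n_j$ to the nearest fraction with a random denominator. At distance $y$ from a wall, this returns the agent to the wall with probability of order $1/y$. The outward roundings balance this loss for $y^2$, because
$$\int_0^\infty\Big(\frac{[\theta]^2}{\theta^2}-1\Big)d\theta=-\frac12+\sum_{p\ge1}\frac1{4p^2-1}=0,\tag{2}$$
where $[\theta]$ is the nearest integer. So $y^2$ is nearly a martingale, whereas for a simple random walk $y$ itself is. An excursion from the wall reaches distance of order $n$ with probability about $n^{-2}$, and then lasts about $n$ decisions. Each coordinate is thus far from the walls a fraction $1/n$ of the time. All $m$ coordinates are far at once about every $n^{m+1}$ decisions. Appendix A controls the dependence between coordinates with a product Lyapunov function. ∎

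Without options, the commute time identity bounds the diffusion time by $O(n^2\log n)$ for $m=2$ and by $O(n^m)$ for $m\ge3$ (Levin & Peres, 2017). So the ground-truth options are polynomially worse than no options whenever $d\ge|\mathcal S|^{1-\alpha}$ with a fixed $\alpha<1/(16m^2)$.

The exponent $m+1$ is sharp.

**Theorem 2.** *Fix $\lambda\in(0,1)$ and let $c_1>\dots>c_d>0$. Then $T=n^{m+1+o(1)}$.*

*Proof sketch.* The lower bound is Theorem 1. For the upper bound, a power of $y$ slightly above 2 is a submartingale. We use it to show that one coordinate can be centered with probability $n^{-1-o(1)}$ before the others move far. Appendix B does this for each coordinate in turn. ∎

To remove the slowdown, we fix an integer $k\ge0$ and choose
$$c_1>\dots>c_k>c_{k+1}=\dots=c_d>0.\tag{3}$$
The minimizers of (1) then have $\mathbf u_i=\pm\mathbf e_i$ for $i\le k$, and $(\mathbf u_{k+1},\dots,\mathbf u_d)=(\mathbf e_{k+1},\dots,\mathbf e_d)Q$ with $Q$ orthogonal. A *random minimizer* has $Q$ drawn once from Haar measure. The case $k=0$ is the objective of Wu et al. (2019).

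**Theorem 3.** *Fix $\lambda\in(0,1)$ and $k\ge0$, and use the coefficients (3). Let $\beta=\sqrt{\log n}$ if $m=2$, and $\beta=1$ if $m\ge3$. With probability $1-o(1)$, a random minimizer satisfies*
$$c\,n^2/\beta\ \le\ T\ \le\ e^{C\beta}n^2,$$
*where $c,C>0$ depend only on $m,\lambda,k$.*

*Proof sketch.* Up to scale, each rotated column is a Gaussian field. Its options are short. At distance $y$ from a wall its local law is almost symmetric under reflection, so the mean drift is $O(y^{-5/4})$, which is summable. A Brascamp–Lieb inequality on the orthogonal group transfers this bound to the average over the columns of a single $Q$. A walk with such a small drift is diffusive. See Appendix C. ∎

## 4. Analysis

### 4.1 Verification of Assumptions

*The eigenvalues are distinct.* Suppose $\mu(\xi)=\mu(\xi')\le\lambda$, and fix $j$. The algebraic integer $2\cos\xi_j-2\cos\xi_j'$ lies in the cyclotomic fields of orders $2n_j$ and $2\prod_{i\ne j}n_i$. These orders have greatest common divisor 2, so the number is a rational integer. Its absolute value is at most $\lambda<1$, so it is zero. Hence $\xi=\xi'$. The slowdown therefore does not come from a poor choice within a repeated eigenspace.

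*The random minimizer is a natural model.* Haar measure is the only law of $Q$ invariant under the symmetry of the tied objective. For $k=0$ and $d=10$, it predicts a mean absolute cosine similarity with the ground truth of $\Gamma(5)/(\sqrt\pi\,\Gamma(11/2))\approx0.259$. The six baseline values in Table 1 of Wang et al. (2021) average $0.249$.

*Counting primitive steps gives the same exponents.* In Theorems 2 and 3, the expected number of steps per decision lies between $c$ and $C\log n$ from every state (Lemmas 1, 2 and 7).

### 4.2 Scope of the Results

The theorems are asymptotic, and $d$ grows with the room. They do not contradict the experiments of Wang et al., which use $d=10$ in small mazes and multi-room layouts. They concern greedy options sampled uniformly and run to termination, and we make no claim about other protocols. Theorem 3 also shows that tying the coefficients restores the exponent of the simple random walk but does not improve on it.

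## 5. Related Works

Machado et al. (2017) introduce eigenoptions and diffusion time. They note that some eigenoptions lead to the corners of an open room, and that long options bias where the agent spends its time. In their experiments, and in those of Machado et al. (2023), sufficiently many eigenoptions outperform primitive actions. Theorem 1 shows that for greedy options of the combinatorial Laplacian this fails in large rooms. Jinnai et al. (2019) prove cover time bounds for covering options, which connect two states and so act as added edges. Eigenoptions are available everywhere and give a non-reversible chain, to which those bounds do not apply. We know of no earlier determination of a hitting time exponent for eigenoptions in a room.

Koren (2005), Wu et al. (2019), Wang et al. (2021) and Gomez et al. (2024) develop objectives for computing the representation. Bar et al. (2020) build options from the whole spectrum. Klissarov & Machado (2023) and Lintunen & Machado (2026) use Laplacian options in deep RL.

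Our tools are classical. We use the Foster–Lamperti method of Lyapunov functions (Menshikov et al., 2016) and the smoothing argument for lattice points in convex bodies (Hlawka, 1950). Lemmas 5(a) and 5(b) are in the spirit of the inequalities of Ingham and Turán. Concentration over orthogonal columns comes from Barthe et al. (2011), who extend an inequality of Carlen et al. (2004).

## 6. Conclusion

Strictly decreasing coefficients make generalized graph drawing recover the Laplacian eigenvectors. In a large empty room, they also raise the exponent of the time to reach the middle from $2$ to $m+1$. Tying the trailing coefficients avoids this while keeping the leading eigenvectors and the span. Closeness to the ground truth and a wide range of option lengths are therefore not sufficient for good exploration.

## A. Proof of Theorem 1

Throughout the Appendix, $n$ is large and $c,C$ are positive constants that may change from line to line. In this section they depend only on $m$. We write $x'$ for the state after one decision and $D=x'-x$. Reflecting a coordinate maps $\mathbf e_\xi$ to $\pm\mathbf e_\xi$, so when studying coordinate $j$ we assume $x_j=y_j$. Functions of $\xi$ are taken to be zero when the decision is a primitive action.

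We first describe the options exactly. For $x\in\mathcal S$ and $\xi\in\Lambda$, put
$$\theta_j=\xi_jx_j/\pi,\qquad s_j=\theta_j-[\theta_j],\qquad g_j=1-\cos\xi_j+\sin\xi_j\tan(\pi|s_j|),$$
with half-integers rounded down. Coordinate $j$ is *nodal* if $|s_j|=1/2$, and then $g_j=\infty$.

An option *rounds* $j$ if $x_j'$ is within $1/2$ of $\pi[\theta_j]/\xi_j$. It *flips* $j$ if the same holds with a second-nearest integer in place of $[\theta_j]$. A coordinate with $\xi_j=0$ never moves and counts as rounded.

**Lemma 1.** *Let $\xi\ne0$. If at least two coordinates are nodal, the options of $\pm\mathbf e_\xi$ do not move. Otherwise one of them rounds every coordinate. The other flips one coordinate that maximizes $g_j$ and rounds the rest. Every coordinate moves monotonically.*

*Proof.* Let $f=\pm\mathbf e_\xi$. The zeros of each factor are more than $3$ apart, and more than $3/2$ from the walls.

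If $f(x)>0$, a step improves $f$ exactly when it increases the modulus of one factor without changing its sign. So each coordinate climbs to the extremum between its two surrounding zeros.

If $f(x)<0$, the best step in direction $j$ is toward a nearest zero, and it gains $|f(x)|g_j$. If $f$ is still negative after the chosen step, this $g_j$ has increased and the others are unchanged. So the same coordinate keeps moving until it reaches or crosses the zero. If it lands on the zero, the only improving step continues across. Then $f>0$, and the first case applies.

If exactly one coordinate is nodal, the two signs step to opposite sides of its zero, and the first case applies. If two are nodal, $f$ vanishes at $x$ and at all its neighbors. ∎

Call a flip of $j$ a *launch* if $\theta_j<1/4$. Since the walls are extrema of every factor, Lemma 1 gives
$$|D_j|\le\frac\pi{\xi_j}+\frac12\ \text{ always},\qquad |D_j|\le2y_j\ \text{ if }j\text{ is rounded}.\tag{4}$$
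In particular, $|D_j|\le C\min(y_j,1/\xi_j)$ unless $j$ is launched.

**Lemma 2.** *For every state and all $i\neq j$, with $y=y_j$:*

- (a) $\mathbb E|D_j|\le C\ell$ and $\mathbb E[\min(y_i,1/\xi_i)\min(y_j,1/\xi_j)]\le C\ell^2$.
- (b) $\mathbb P(y_j'=1/2)\ge c/y$.
- (c) $\mathbb E[\xi_j^{-2};\ j\text{ is launched}]\le C\ell\sqrt y$.
- (d) $|\mathbb E[(y_j')^2-y^2]|\le C\ell\,(y^{2/3}+y^2/n)$.

*Proof.* Each option has probability at most $1/d\le\ell/(n^m\log n)$. Primitive actions contribute negligibly.

(a) Use (4) and $\sum_{\xi_j>0}1/\xi_j\le Cn\log n$.

(b) Let $a_0=\sqrt{\lambda/m}$. The set $\Lambda$ contains all frequencies in $[0,a_0]^m$ and lies in $[0,Ca_0]^m$. The condition $\ell^{17}\le n$ forces $na_0\to\infty$, so $d\asymp(na_0)^m$. Two consecutive values of $\xi_i$ cannot both be nodal. Hence at least $c(na_0)^{m-1}n\min(a_0,1/y)$ frequencies have $0<\theta_j\le1/2$ and no other nodal coordinate. For each of them, one sign sends $x_j$ to $1/2$.

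(c) If $j$ is flipped, then $g_j\ge g_i\ge c\xi_i^2$. Also $\sqrt{g_j}\ge c/n$ when $\xi_j>0$. So for each given $\xi_j$,
$$\#\{(\xi_i)_{i\ne j}:\ j\text{ is flipped}\}\le Cn^{m-1}\min(1,\sqrt{g_j}).\tag{5}$$
In a launch, $g_j\le C\xi_j^2y$. The sum of $\xi_j^{-2}$ over all launches is therefore at most $Cn^m\sqrt y\log n$.

(d) If $y\ge n/20$, this follows from (a). Otherwise $y_j'=x_j'$ except in a launch, where both are $O(1/\xi_j)$. By (c), it suffices to show that the sum of $(x_j')^2-y^2$ over all options is
$$O\big(n^m(y^{2/3}+y^2/n)\log n\big).\tag{6}$$

Split $\Lambda$ into $O(n^{m-1})$ *slices* by fixing $\xi_i$ for all $i\ne j$. Slices in which two of these coordinates are nodal contribute zero. In any other slice, $\xi_j$ ranges over the frequencies in an interval $[0,a]$, whose endpoint satisfies $\mu=\lambda$. Thus $\theta=\theta_j$ ranges over a progression of step $y/n_j$. Write $s=s_j$, call $\{[\theta]=p\}$ the $p$-th *period*, and set $p_0=\lceil y^{1/3}\rceil$. Nodal values of $\theta$ occur at most once per period and contribute $O(y^2\log n)$ per slice, so we may treat them as convenient.

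*Periods $p\le p_0$, rounding.* First pretend that both options round $j$. For $\theta>0$ this gives
$$(x_j')^2-y^2=y^2F(\theta)+O(y),\qquad F(\theta)=[\theta]^2/\theta^2-1.$$
On this range $F$ is bounded and has total variation $O(\log n)$. The sum over a slice is therefore
$$2n_jy\int_0^UF+O(y^2\log n+np_0),\qquad U=\min(p_0+\tfrac12,\ ay/\pi).$$
The function $-s^2/\theta$ is continuous and has derivative $F$. Hence $\int_0^UF=-(U-[U])^2/U$, which is the finite form of (2).

If $U=p_0+\frac12$, the integral is $O(1/p_0)$. Otherwise it is $O(1)$, and $a\le Cp_0/y$. There are $O(n^{m-1}p_0/y)$ slices of the second kind. Indeed, once all but one of the other frequencies are fixed, the last lies in an interval of length $O(p_0/y)$. The total is $O(n^m(y/p_0+p_0)+n^{m-1}y^2\log n)$.

*Periods $p\le p_0$, flips.* Launches are covered by the proof of (c). Any other flip in period $p$ changes $(x_j')^2$ by $O(y^2/(p+1))$. In this period,
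$$g_j\le\frac{C(p+1)}{y\,(1/2-|s|)},$$
so the sum of $\min(1,\sqrt{g_j})$ over the period is $O(1+(n/y)\sqrt{(p+1)/y})$. By (5), the total correction is $O(n^{m-1}y^2\log n+n^m\sqrt{yp_0})$.

*Periods $p>p_0$.* Here $p\le y$ and $|D_j|\le Cy/p$, and a period contains $O(n/y)$ frequencies. An incomplete last period contributes $O(ny/p_0)$. Consider a complete period, and let $G=\max_{i\ne j}g_i$, which is constant on the slice.

The second option of Lemma 1 flips $j$ if $|s|>t(\xi_j)$ and rounds it if $|s|<t(\xi_j)$, where
$$t=\frac1\pi\arctan v,\qquad v(\xi_j)=\frac{G-1+\cos\xi_j}{\sin\xi_j}.$$
Since $dv/d\xi_j=-1-v\cot\xi_j$, we have $|dt/d\xi_j|\le C/\xi_j$ uniformly in $G$. So $t=t_p+O(1/p)$ on the period, for some constant $t_p$. For the first option, or if $G=\infty$, take $t_p=1/2$.

Define the odd function $\tilde s(s)=s-\operatorname{sgn}(s)\mathbf 1\{|s|>t_p\}$. Outside $O(1)$ intervals of length $O(1/p)$ in $s$, the displacement $D_j$ is an integer nearest to
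$$-y\tilde s/\theta=-(y/p)\big(\tilde s+O(1/p)\big).$$
For an integer $r\ge1$, the sets $\{s:D_j\ge r\}$ and $\{-s:D_j\le-r\}$ therefore both agree with $\{s:-(y/p)\tilde s\ge r-\frac12\}$ outside $O(1)$ intervals of length $O(1/p)$. The last set is a union of $O(1)$ intervals. Hence the numbers of frequencies with $D_j\ge r$ and with $D_j\le-r$ differ by $O(1+n/(yp))$.

Summing over $r\le Cy/p$ gives $|\sum D_j|\le C(y/p+n/p^2)$, and so
$$\Big|\sum(2yD_j+D_j^2)\Big|\le C\big(y^2/p+ny/p^2\big).$$
Summing over $p>p_0$ gives $O(y^2\log n+ny/p_0)$ per slice. Together, the three estimates prove (6). ∎

Now define
$$Y=\frac n{8\ell^3},\qquad \psi(y)=\min(y,Y)^{2-1/\ell},\qquad A=n\ell^{10},\qquad V(x)=\prod_j\Big(1+\frac{\psi(y_j)}A\Big).$$
Note that $\psi(y)\asymp\min(y,Y)^2$. The maximum $V_*$ of $V$ is attained exactly when all $y_j\ge Y$, and $V_*\ge(cn/\ell^{16})^m$.

**Lemma 3.** *With $\delta=c/(n\ell)$, every state satisfies*
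$$\mathbb EV(x')\le(1-\delta)V(x)+C\delta.$$
*If $V(x)<V_*$, this remains true after adding $V_*\,\mathbb P(\text{the decision visits }\mathcal I)$ to the left side.*

*Proof.* We first show that, for $y=y_j$,
$$\mathbb E[\psi(y_j')-\psi(y)]\le\frac{\psi(y)}y\Big(C\ell y^{-1/3}-\frac c\ell\Big).\tag{7}$$
If $y>Y$, then $\psi$ cannot increase, and Lemma 2(b) gives (7).

If $y\le Y$, bound $\psi(y_j')$ by the tangent line at $z=y^2$ of the concave function $z^{1-1/(2\ell)}$, evaluated at $z=(y_j')^2$. Its slope is at most $\psi(y)/y^2$. When $y_j'=1/2$, this bound has slack at least $\psi(y)/(2\ell)-1$. Lemma 2(b,d) and $\ell y/n\le\ell^{-2}$ give (7).

Next write $V(x')/V(x)=\prod_j(1+Z_j)$, and set
$$Z_j=\frac{\psi(y_j')-\psi(y_j)}{A+\psi(y_j)},\qquad w_j=\frac{\psi(y_j)}{y_j(A+\psi(y_j))}\le\frac C{\sqrt A}.$$
Since $\psi$ is nondecreasing and $\psi(y)/y^2$ is nonincreasing, $|Z_j|\le w_j(2|D_j|+D_j^2/y_j)$. For an option, (4) then gives $|Z_j|\le\zeta_j+J_j$, where
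$$\zeta_j=Cw_j\min(y_j,1/\xi_j)\le C,\qquad J_j=\frac{Cw_j}{y_j\xi_j^2}\mathbf 1\{j\text{ is launched}\}.$$
At most one $J_j$ is nonzero, and a primitive action changes only one coordinate. Therefore
$$\prod_j(1+Z_j)\le1+\sum_jZ_j+C\sum_{i<j}\zeta_i\zeta_j+C\sum_jJ_j.\tag{8}$$
Lemma 2(a,c) gives $\mathbb E\zeta_i\zeta_j\le C\ell^2w_j/\sqrt A=o(w_j/\ell)$ and $\mathbb EJ_j\le C\ell w_jy_j^{-1/2}$. With (7), we obtain
$$\frac{\mathbb EV(x')}{V(x)}-1\le\sum_jw_j\Big(C\ell y_j^{-1/3}-\frac c\ell\Big)\le\frac{C\ell^8}A-\frac c\ell\sum_jw_j.$$
In the last step, the positive term is absorbed when $y_j\ge\ell^7$, and otherwise we use $w_j\le Cy_j/A$.

If some $\psi(y_j)\ge A$, then $w_j\ge1/(2n)$ and the right side is at most $-\delta$. Otherwise $V(x)\le2^m$. This proves the first claim.

Finally, suppose that $y_j<Y$ and the decision visits $\mathcal I$. By monotonicity, $|D_j|\ge7Y$. By (4), $j$ is flipped and $\pi/\xi_j\ge6Y$, so $j$ is launched. Every other coordinate is rounded, so it must already have $y_i\ge Y$. Thus
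$$V_*/V(x)\le CY^2/(A+\psi(y_j))\le CJ_j.$$
The added term is absorbed in the last sum of (8). ∎

**Proof of Theorem 1.** Let $X_t$ be the state after $t$ decisions. Freeze the process $V(X_t)$ at the value $V_*$ as soon as it equals $V_*$ or $\mathcal I$ is visited. By Lemma 3, the mean of the frozen process grows by at most $C\delta$ per decision. Hence
$$\mathbb P_x(\mathcal I\text{ is visited within }t_*\text{ decisions})\le\frac{V(x)+C\delta t_*}{V_*}\le\frac{V(x)}{V_*}+\frac C\ell.\tag{9}$$
Next to a wall, $V(x)/V_*\le C\ell^{16}/n\le C/\ell$. This proves part 1.

For part 2, let $t_0=\lceil n\ell^3\rceil$. By Lemmas 1 and 2(a), the first $t_0$ decisions visit $O(n\ell^4)=o(|\mathcal S|)$ states in expectation. Iterating Lemma 3 gives $\mathbb EV(X_{t_0})\le C$. By (9), the next $t_*$ decisions avoid $\mathcal I$ with probability $1-o(1)$. Since $|\mathcal S\setminus\mathcal I|=o(|\mathcal S|)$, part 2 follows.

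For part 3, combine (7) with $\psi(y)/y\ge cy/\ell^6$ to get
$$\mathbb E[\psi(y_j')-\psi(y_j)]\le C\ell^8-cy_j/\ell^7.$$
Average this over time and use that $\psi$ is bounded. ∎

## B. Proof of Theorem 2

From now on $\lambda$ is fixed and constants may depend on it, so $\ell\asymp\log n$. Let $N=\lfloor n/\ell^3\rfloor$.

The *$j$-restricted chain* samples uniformly among the options with $\xi_i\ge\ell^2/n$ for all $i\ne j$. This removes whole slices and a fraction $O(\ell^2/n)$ of the decisions. The proof of Lemma 2 uses no cancellation between slices, and the count in part (b) changes only by a constant factor. So Lemma 2 holds for coordinate $j$ in this chain.

**Lemma 4.** *From any state, with probability at least $n^{-1-o(1)}$, the $j$-restricted chain has $|x_j-n_j/2|\le1/2$ at some decision time at most $2N$.*

*Proof.* *Leaving the wall.* Let $Y_1=n/\ell^6$, $\varphi(y)=\max(y,\ell^7)^{2+1/\ell}$ and $\gamma=c/(\ell Y_1)$. We claim that for $y=y_j<Y_1$,
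$$\mathbb E\varphi(y_j')\ge(1+\gamma)\varphi(y)+\ell^{-C}.\tag{10}$$

Suppose $y\ge\ell^7$. Bound $\varphi(y_j')$ below by the tangent line at $z=y^2$ of the convex function $z^{1+1/(2\ell)}$. When $y_j'=1/2$, the slack is at least $\varphi(y)/(3\ell)$. By Lemma 2(b,d), the mean increase of $\varphi$ is at least
$$\frac{\varphi(y)}y\Big(\frac c\ell-C\ell y^{-1/3}-\frac{C\ell y}n\Big)\ge\frac{c\,\varphi(y)}{\ell y},$$
which gives (10).

Suppose $y<\ell^7$, so that $\varphi$ cannot decrease. Take $\xi_j\in[\ell^{-8},2\ell^{-8}]$. For $i\ne j$, take $\xi_i\in[\ell^2/n,\ell^{-17}]$ with $|s_i|\le1/4$. At least a quarter of the frequencies in $[0,\ell^{-17}]$ have $|s_i|\le1/4$: place their phases in four arcs, and take differences within the fullest arc. So these choices have probability at least $\ell^{-C}$. For each of them $g_j>\max_{i\ne j}g_i$, and one sign launches $j$ to distance at least $\ell^8$. This at least doubles $\varphi$, which gives (10).

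Let $\sigma$ be the first time that $y_j\ge Y_1$. Apply (10) to $(1+\gamma)^{-t}\varphi(y_j(X_t))$ stopped at $\sigma\wedge N$. Since $\varphi\le Cn^2$ and $\gamma N\ge c\ell^2$,
$$Cn^2\big(\mathbb P(\sigma\le N)+e^{-c\ell^2}\big)\ge\mathbb P(\sigma>N)\,\frac{\ell^{-C}}{2\gamma}.$$
Hence $\mathbb P(\sigma\le N)\ge n^{-1}\ell^{-C}$.

*Reaching the center.* Suppose $x_j=y\ge Y_1$. If $y\le0.3n_j$, choose an integer $q\ge2$ with $qy/n_j\in[0.55,0.9]$. Otherwise let $q=2$. While $x_j$ stays within $y/100$ of $y$, each decision has probability at least $c/n$ of rounding $j$ with $\xi_j=\pi q/n_j$. Such a move ends within $1/2$ of $n_j/q$. It therefore reaches the center or multiplies $y$ by at least $1.1$.

Over $\lfloor n/\ell^8\rfloor$ decisions, the total movement of $x_j$ has mean $O(n/\ell^7)=o(Y_1)$. So the probability $P$ of making such a move in this time satisfies $P\ge c\ell^{-8}(1-P-o(1))$, and thus $P\ge c\ell^{-8}$.

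It takes $O(\log\ell)$ consecutive successes to reach the center. They use fewer than $N$ decisions and have probability at least $\ell^{-O(\log\ell)}=n^{-o(1)}$. ∎

**Proof of Theorem 2.** Theorem 1 gives the lower bound.

In the $j$-restricted chain, (4) bounds the movement of a coordinate $i\ne j$ over $2N$ decisions by a sum of independent terms $C/\xi_i$. Each term is $O(n/\ell^2)$, and so is the mean of the sum. By the Chernoff bound, the sum exceeds $n/(5m)$ with probability at most $Ce^{-c\ell^2}$.

With probability $1-O(1/\ell)$, the original agent uses only restricted options for $2N$ decisions. Conditionally on this, it follows the restricted chain. So from any state, with probability at least $n^{-1-o(1)}$, it centers coordinate $j$ within $2N$ decisions while every other coordinate moves by at most $n/(5m)$.

Apply this for $j=1,\dots,m$ in turn, using the strong Markov property. From any state, the agent reaches $\mathcal M$ within $2mN$ decisions with probability at least $n^{-m-o(1)}$. Thus $T\le n^{m+1+o(1)}$. ∎

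## C. Proof of Theorem 3

Constants may now also depend on $k$. Let $\Pi$ and $\Sigma$ be the orthogonal projectors onto the spans of $\mathbf e_1,\dots,\mathbf e_d$ and of $\mathbf e_{k+1},\dots,\mathbf e_d$. Their entries differ by $O(n^{-m})$.

Options are unchanged by positive scaling. So the option of each rotated column has the same law as that of a centered Gaussian field $f$ with covariance $\Sigma$. Let $W_R(x)=\{z\in\mathcal S:|z-x|_\infty\le R\}$.

**Lemma 5.** *There are constants $b,\epsilon>0$ such that, for integers $1\le R\le\epsilon\log n$:*

- (a) *On any set of at most $\log n$ states with pairwise graph distances greater than $b$, we have $cI\preceq\Sigma\preceq I$.*
- (b) *On $W_R(x)$, we have $\Sigma\succeq e^{-CR}I$.*
- (c) *If $y_j\ge4R$, the reflection $z_j\mapsto2x_j-z_j$ changes each entry of $\Sigma$ on $W_R(x)$ by at most $Cy_j^{-4/3}$.*

*Proof.* The bound $\Sigma\preceq I$ is clear. For small $\epsilon$, it suffices to prove the other statements for $\Pi$.

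(a) Comparing eigenvalues gives
$$\Pi\succeq\Big(I-\frac L{4m}\Big)^b-\Big(1-\frac\lambda{4m}\Big)^bI.$$
The matrix $I-L/(4m)$ is a symmetric nearest-neighbor Markov kernel, so its $b$-th power is diagonal on the given set. For even $b$, Cauchy–Schwarz shows that the diagonal entries are at least $(b+1)^{-m}$. Choose $b$ large and even.

(b) We construct low-frequency interpolating functions, first in one coordinate. On the circle $\mathbb R/2n_j\mathbb Z$, take the points of the window together with their negatives. There are $N\le4R+2$ such points. Fix a point $z_0$ of the window. The others lie at positive integer distances $r\le n_j$ from it, and each distance occurs at most twice.

For each of them, let $\eta_r$ be the largest multiple of $\pi/n_j$ not exceeding $\min(a_0/(2N),\pi/r)$, where $a_0=\sqrt{\lambda/m}$. Then $c\min(1,r/N)\le\eta_rr\le\pi$.

Let $\Phi(z)$ be the average of $e^{i\omega z}$ over the multiples $\omega$ of $\pi/n_j$ with $|\omega|\le a_0/2$. It satisfies $\Phi(0)=1$ and has $\ell^2$ norm $O(1)$ on the integers of the circle. Define
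$$g(z)=\Phi(z-z_0)\prod\frac{\cos(\eta_r(z-z_0))-\cos(\eta_rr)}{1-\cos(\eta_rr)},$$
where the product is over the other $N-1$ points. Each factor is at most $C\max(1,N/r)^2$ in modulus. The product is therefore at most $C^N(N^N/N!)^4\le e^{CR}$.

The function $g(z)+g(-z)$ is a combination of cosines with frequencies at most $a_0$, and it equals the indicator of $z_0$ on the window. Taking products over the coordinates, each point indicator on $W_R(x)$ extends to a vector of norm at most $e^{CR}$ in the range of $\Pi$. So every $v$ supported on $W_R(x)$ satisfies $\|v\|_\infty\le e^{CR}\|\Pi v\|_2$, which gives (b).

(c) Let $\Omega=\{\xi\in[-\pi,\pi]^m:\mu(\xi)\le\lambda\}$ and $\mathcal L=\prod_j(\pi/n_j)\mathbb Z$. Expanding the cosines gives
$$\Pi(z,\tilde z)=\sum_{\varepsilon\in\{\pm1\}^m}\kappa\big((z_i-\varepsilon_i\tilde z_i)_i\big),\qquad \kappa(w)=\frac1{2^m|\mathcal S|}\sum_{\xi\in\mathcal L\cap\Omega}e^{i\xi\cdot w}.$$
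The kernel $\kappa$ is even and $2n_i$-periodic in each coordinate $w_i$. We claim that
$$|\kappa(w)|\le C(1+|w|)^{-4/3}\qquad\text{when all }|w_i|\le n_i.\tag{11}$$

The Hessian of $\mu$ is positive definite on $(-\pi/3,\pi/3)^m$. So $\Omega$ is a smooth convex body with positive Gaussian curvature. For such a body, $|\widehat{\mathbf 1_\Omega}(w)|\le C(1+|w|)^{-(m+1)/2}$ (Hlawka, 1950; Herz, 1962).

Let $\rho$ be a smooth bump of mass one, scaled to radius $\eta=n^{-2m/(m+1)}\le n^{-4/3}$. In the definition of $\kappa$, replace $\mathbf 1_\Omega$ by $\mathbf 1_{t\Omega}*\rho$ with $t\in[1/2,2]$. By Poisson summation, the resulting sum equals $(2\pi)^{-m}\int(\mathbf 1_{t\Omega}*\rho)(\xi)e^{i\xi\cdot w}d\xi$, up to an error of at most
$$C\sum_{\nu\in\mathbb Z^m\setminus\{0\}}(n|\nu|)^{-(m+1)/2}(1+\eta n|\nu|)^{-m}\le Cn^{-m}\eta^{-(m-1)/2}=C\eta.$$
Both $\mathbf 1_\Omega$ and $\mathbf 1_\Omega*\rho$ lie between the smoothed indicators with $t=1\pm C\eta$. At $w=0$, the sums for these two differ by $O(\eta)$. So smoothing changes $\kappa$ by $O(\eta)$ everywhere, and (11) follows.

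The terms with $\varepsilon_j=1$ are invariant under the reflection. In the other terms, $z_j+\tilde z_j$ is at distance at least $y_j$ from $2n_j\mathbb Z$. By (11), these terms are $O(y_j^{-4/3})$. ∎

**Lemma 6.** *Let $K$ be the number of steps and $D$ the displacement of the option of $f$ started at $x$.*

- (a) $\mathbb P(K\ge R)\le Ce^{-cR\log R}$ *for integers $1\le R\le\log n$.*
- (b) *Each neighbor of $x$ is the endpoint with probability at least $c$.*
- (c) $|\mathbb ED_j|\le Cy_j^{-5/4}$.

*Proof.* (a) There are at most $(2m)^R$ self-avoiding paths of $R$ steps from $x$. Each contains $r=\lceil R/(2b+1)^m\rceil$ points at pairwise distances greater than $b$. By Lemma 5(a), the joint density of $f$ at these points is at most $C^r$ times the standard Gaussian density. So $f$ increases along them with probability at most $C^r/r!$. A union bound gives (a).

Since $K\le|\mathcal S|$ always, the event $K>\log n$ contributes less than any power of $1/n$ to the moments used below.

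(b) It suffices that the given neighbor is the unique maximizer of $f$ on $W_2(x)$. The covariance there lies between $cI$ and $I$, so this has probability at least $c$.

(c) For bounded $y=y_j$, use (a). Otherwise let $R=\lfloor\epsilon_1\log y\rfloor$, with $\epsilon_1$ small. The variable $D_j\mathbf 1\{K<R\}$ depends only on $f$ restricted to $W_R(x)$. There are almost surely no ties in this window, so the variable changes sign when the field is reflected.

By Pinsker's inequality, centered Gaussians with covariances $\Sigma_1,\Sigma_2$ have total variation distance at most $C\|\Sigma_1^{-1}\|\,\|\Sigma_1-\Sigma_2\|_F$. By Lemma 5(b,c), the field on the window and its reflection are therefore within $e^{CR}y^{-4/3}$ in total variation. Hence
$$|\mathbb ED_j|\le Re^{CR}y^{-4/3}+\mathbb E[K;K\ge R].$$
The first term is $O(y^{-5/4})$ for small $\epsilon_1$. By (a), the second decays faster than any power of $y$. ∎

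**Lemma 7.** *With probability $1-o(1)$ over $Q$, every option of a rotated column takes at most $\log n$ steps, and one decision of the agent from any state $x$ satisfies*
$$|\mathbb ED_j|\le C\big(y_j^{-5/4}+\beta/n\big),\qquad \mathbb E|D|^2\le C,\qquad \mathbb P(x'=z)\ge c\ \text{ for each neighbor }z.\tag{12}$$

*Proof.* The first claim follows from Lemma 6(a) and a union bound.

For (12), we use Barthe et al. (2011, Proposition 11, with singleton blocks). It states that the columns $q_1,\dots,q_r$ of a Haar matrix in $SO(r)$ satisfy
$$\mathbb E\prod_i\phi_i(q_i)\le\prod_i\big(\mathbb E\phi_i(q_i)^2\big)^{1/2}$$
for nonnegative measurable $\phi_i$. For even functions, the same holds on $O(r)$.

Take $r=d-k\asymp n^m$, and let $Z$ be even with $\mathbb Ee^{|Z|}\le C$. Applying the inequality to $\phi_i=e^{t(Z-\mathbb EZ)}$ gives
$$\mathbb E\exp\Big(t\sum_i(Z(q_i)-\mathbb EZ)\Big)\le e^{Ct^2r}\qquad\text{for }|t|\le1/4.$$
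So the average of the $Z(q_i)$ is within $C\sqrt{(\log n)/r}\le C\beta/n$ of $\mathbb EZ$, except with probability at most $n^{-2m}$.

Apply this at every state to each of the following quantities, averaged over the two signs of a column:
$$D_j\mathbf 1\{K\le\log n\},\qquad \frac{|D|^2\,\mathbf 1\{K\le\log n\}}{\log^2n},\qquad \mathbf 1\{x'=z\}.$$
Lemma 6 and a union bound give (12) for the rotated columns.

The remaining decisions have total probability $O(n^{-m})$ and displacement $O(n)$. They add $O(1/n)$ to the drift and $O(1)$ to the second moment. ∎

**Proof of Theorem 3.** Fix $Q$ as in Lemma 7, and write $\Delta$ for the change over one decision.

*Upper bound.* Let $\sigma_0=1$ and $\sigma_r=\sigma_{r-1}(1+Br^{-5/4})$, where $B$ is a large constant. This sequence increases to a finite limit $\sigma_\infty$. Define a convex function $h$ on the positive half-integers by
$$h(\tfrac12)=0,\qquad h(r+\tfrac12)-h(r-\tfrac12)=\sigma_r.$$
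If $x_j=y_j=r-\frac12$, convexity gives
$$\Delta h(x_j)\ge\sigma_{r-1}\big(D_j+Br^{-5/4}\mathbf 1\{D_j=1\}\big).$$
For $B$ large enough, (12) then gives $\mathbb E\Delta h(x_j)\ge-C\beta/n$. Convexity also gives $\mathbb E\Delta h(n_j-x_j)\ge-\sigma_\infty|\mathbb ED_j|$.

Put $H_j=h(x_j)h(n_j-x_j)/n$ and $H=\sum_jH_j$, so that $0\le H\le Cn$. Each $H_j$ is symmetric under reflection. Expanding the product yields
$$n\,\mathbb E\Delta H_j\ge-C\beta-Cy_j|\mathbb ED_j|-C\,\mathbb ED_j^2\ge-C\beta.$$

If $x\notin\mathcal M$, some coordinate has $y_j=r-\frac12<n_j/4$. A unit step inward in that coordinate increases $H$ by at least
$$\frac{\sigma_rh(n_j-y_j-1)-\sigma_\infty h(y_j)}n\ge\frac13,$$
because $h(y_j)\le\sigma_ry_j$ and $h(z)/z\to\sigma_\infty$. By (12), this step has probability at least $c$.

Let $\Psi=e^{\Gamma H/n}$, where $\Gamma$ is a sufficiently large constant times $\beta$. Using $e^t\ge1+t+\frac12\max(t,0)^2$, we get
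$$\mathbb E\Delta\Psi\ge\Psi\cdot\frac{c\Gamma^2-C\beta\Gamma}{n^2}\ge\frac1{n^2}\qquad\text{outside }\mathcal M.$$
Since $1\le\Psi\le e^{C\beta}$, optional stopping gives $T\le e^{C\beta}n^2$.

*Lower bound.* Start with $x_1=1/2$. Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ on $[1/5,4/5]$. Wherever the derivative of $\chi$ at $x_1/n_1$ is nonzero, we have $y_1\ge cn$. Taylor's formula and (12) therefore give $\mathbb E\Delta\chi(x_1/n_1)\le C\beta/n^2$.

So $\chi$ reaches $1$ within $t$ decisions with probability at most $C\beta t/n^2$. An option of one of the first $k$ columns is used in that time with probability at most $Ct/n^2$. If neither event occurs, $\mathcal M$ is not visited, since every other decision takes at most $\log n$ steps. Taking $t=cn^2/\beta$ gives $T\ge cn^2/\beta$. ∎

The simple random walk satisfies (12) with $\beta=1$. The same proof therefore gives the entries $\Theta(n^2)$ for an agent without options in the table of Sec. 1.
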